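# On the Value of Quantum Help-Words in Finite Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kucevalovs, Krasts, Freivalds, and Zeugmann compared probabilistic, frequency, and nonconstructive finite learning of nearly minimal programs. They asked whether quantum strategies extend deterministic learning in yet another direction. With classical help a quantum strategy is no stronger than a probabilistic one, so we let the help-word be a quantum state.

Suppose that $q=q(n)$ qubits of help suffice for all target functions having a program at most $n$. Let the output exceed the minimal program by at most a nondecreasing, polynomially bounded slack $c$, and put
$$B(n)=\min\Bigl\{\,q(n)\,(c(n)+1),\ \sqrt{q(n)\,(n+c(n))},\ n\,\Bigr\}.$$
We prove that $O(B(n)\log n)$ classical bits suffice instead. The loss in success probability is arbitrarily small, and the classical strategy is deterministic if the quantum one succeeds with certainty. For regularly growing $c$ and $q\ge\log n$, this bound is attained up to a polylogarithmic factor, in a suitable Gödel numbering and for infinitely many $n$.

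For example, if the output may be one bit longer than the shortest program, then $O(\log n)$ qubits can be worth $n^{1/2-o(1)}$ bits, and are never worth more than $n^{1/2+o(1)}$. With the same slack, in another Gödel numbering, they achieve with certainty what $n^{o(1)}$ bits cannot achieve with any positive probability or frequency. In Kolmogorov numberings, by contrast, $O(q\log n)$ bits always suffice.

*Keywords:* inductive inference; quantum advice; nonconstructive methods; frequency computations; minimal programs

## 1. Introduction

A finite learner reads values of a recursive function and commits to a single program for it [2]. The task is particularly hard if the program must be minimal or nearly minimal [3, 4]. A learner may be aided by coin flips [5], by having to succeed on only some of several targets [6], or by a help-word that serves all targets among the first $n$ programs [7].

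Kucevalovs, Krasts, Freivalds, and Zeugmann [1] compared these three technologies. Their Theorem 5 concerns a class for which coin flips cannot be replaced by $o(\log n)$ bits of help. In their conclusions they ask whether quantum strategies lead in a further direction.

Since no time bounds are imposed, quantum computation alone adds nothing to coin flips. The question has content when the help-word is quantum. We then determine how far a separation in the style of [1] can be pushed. The answer depends on how much larger than the minimal program the output may be.

Let the output be at most $i+i^{\alpha}$, where $i$ is the minimal program and $\alpha>0$ is rational. In the worst case over Gödel numberings, replacing $O(\log n)$ qubits costs the following number of bits, up to polylogarithmic factors (Theorems 1 and 3).

| $\alpha$ | $0<\alpha\le\frac12$ | $\frac12\le\alpha\le1$ | $1\le\alpha\le2$ | $\alpha\ge2$ |
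|---|---|---|---|---|
| bits | $n^{\alpha}$ | $\sqrt n$ | $n^{\alpha/2}$ | $n$ |

For each such $\alpha$, Theorem 2 gives a Gödel numbering in which $O(\log n)$ qubits outperform all three technologies of [1] combined, even when these get $n^{o(1)}$ bits of help. The advantage shrinks to a factor of at most $O(\log n)$ if the slack is constant (Theorem 3). It does so for every polynomially bounded slack if the numbering is a Kolmogorov numbering (Theorem 4).

The closest earlier work concerns advice and one-way communication. Aaronson [8] showed that quantum advice for Boolean problems can be replaced by classical advice at little cost when there are few possible questions. Aaronson, Buhrman, and Kretschmer [9] observed that this fails for relations, using the hidden matching problem of Bar-Yossef, Jayram, and Kerenidis [10]. That problem has $M$ answers per question and classical cost $\Theta(\sqrt M)$.

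In learning, every pair of a question and an answer uses up a program. To meet our upper bound we therefore need a cost of nearly $M$ with at most about $M$ questions. Linear or nearly linear costs are known for the distributed Deutsch–Jozsa problem [11], for sampling [12], and for achieving a high average score [13]. All these use superpolynomially many questions, and the last two are not error-free relation problems.

Lemma 2 supplies a relation with fewer than $M$ questions, an error-free quantum solution, and deterministic cost $M/\mathrm{polylog}\,M$. It applies the Fourier measurement of [11, 12] inside the cells of a hidden partition. Hidden partitions with large cells were used for Boolean problems by Doriguello and Montanaro [14], among others.

Our upper bounds use the method of online learning of quantum states [15, 16], which descends from [8]. Theorem 4 combines it with amalgamation of programs (cf. [17]) and with the principle, familiar from Kolmogorov complexity [18], that an object with many descriptions has a shorter one. We also use Bārzdiņš' device of specifying a finite recursively enumerable set by its size (cf. [18]).

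## 2. Notations and Definitions

Logarithms are binary, and $[a,b]$ denotes an interval of integers. A *numbering* is a partial recursive function $\varphi$ of two variables. We write $\varphi_i$ for its $i$th function and $\min_\varphi f$ for the least $i$ with $\varphi_i=f$.

A numbering $\varphi$ is a *Gödel numbering* if for every numbering $\psi$ there is a recursive compiler $g$ with $\psi_i=\varphi_{g(i)}$. It is a *Kolmogorov numbering* if, moreover, $g$ can always be chosen with $g(i)=O(i+1)$ (cf. [4, 19]).

By $\mathcal C$ we denote the indexed family of all constant functions. For a class $\mathcal U$ of recursive functions, put $\mathcal U_n=\mathcal U\cap\{\varphi_0,\dots,\varphi_n\}$. A function $h$ is *regular* if it is recursive, nondecreasing, and $h(2n)=O(h(n)+1)$. Regular functions are polynomially bounded.

### 2.1. Finite Learning of Nearly Minimal Programs

A *strategy* is a machine that reads $f(0),f(1),\dots$, at most one value per step, and may halt with an output. This is equivalent to the formulation by finite convergence in [1].

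**Definition 2.1.** A *slack* is a nondecreasing, polynomially bounded function $c\colon\mathbb N\to\mathbb N$. The *acceptable* programs for $f$ are the elements of
$$A_f=\{\,i\mid \varphi_i=f,\ i\le \min\nolimits_\varphi f+c(\min\nolimits_\varphi f)\,\}.$$

Slack $0$ gives the type *MIN-FIN* of [1], and constant slacks give *NEARLY-MIN-FIN*. Growing slacks correspond to the fudge factors of Chen [3]. With $c(n)=n$, an acceptable program is at most one bit longer than the shortest.

### 2.2. Nonconstructive, Probabilistic, and Frequency Learning

The next definition grants a strategy all three technologies at once.

**Definition 2.2.** Fix $\varphi$ and $c$. A probabilistic strategy learns $\mathcal U$ with *frequency* $(1,b)$, *probability* $p$, and *nonconstructivity* $d$ if for every $n$ there is a binary word $w$ with $|w|\le d(n)$ such that the following holds. Given $w$ and pairwise different $f_1,\dots,f_b\in\mathcal U_n$, the strategy outputs, with probability at least $p$, a tuple $(i_1,\dots,i_b)$ in which $i_j\in A_{f_j}$ for at least one $j$.

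For $b=1$ we omit the frequency. Deterministic strategies are included, with $p=1$. A lower bound for frequency $(1,b)$ applies to every frequency $(b',b)$ with $b'\geq 1$. In any Gödel numbering, nonconstructivity $n+1$ suffices to learn minimal programs for all recursive functions [7].

### 2.3. Quantum Learning

A *quantum strategy* also controls a quantum register, which initially holds a *help state* $\rho$. It is told the number of qubits of $\rho$. It may add fresh qubits, measure qubits, and apply gates from a fixed finite set with computable entries that contains the NOT, Toffoli, and Hadamard gates.

**Definition 2.3.** Fix $\varphi$ and $c$. A quantum strategy learns $\mathcal U$ with *probability* $p$ and $q(n)$ *qubits* if for every $n$ there is a possibly mixed state $\rho$ on at most $q(n)$ qubits such that, given $\rho$ and any $f\in\mathcal U_n$, the strategy outputs an element of $A_f$ with probability at least $p$.

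Fix the number of qubits of $\rho$. Summing over the branches of the computation shows that the probability of halting within $t$ steps with output $i$ is $\operatorname{tr}(E^t_{f,i}\rho)$. The matrices $E^t_{f,i}$ are positive semidefinite, increase with $t$, and satisfy $\sum_iE^t_{f,i}\le I$. They can be computed from $f(0),\dots,f(t-1)$, and they vanish for $i$ beyond a bound computable from these values. We write $E_{f,i}$ for their limits.

If $\rho$ is a classical word, a probabilistic strategy can produce exactly the same output distribution. It enumerates rational lower bounds for the output probabilities and assigns a fresh subinterval of the real unit interval to each increment. It then reads its coin flips as a real number and waits to see which subinterval contains it. Thus any advantage must come from the help state.

We need the following form of the matrix multiplicative weights inequality [15, 16].

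**Lemma 1.** *Let $0\le F_1,\dots,F_J\le I$ be matrices of dimension $D$, let $0<\xi\le1$, and let $\sigma_j$ be $\exp(-\xi\sum_{i<j}F_i)$ divided by its trace. For every state $\rho$,*
$$(1-\xi/2)\sum_{j}\operatorname{tr}(F_j\sigma_j)\le\sum_j\operatorname{tr}(F_j\rho)+(\ln D)/\xi .$$

*Proof.* Let $w_j=\operatorname{tr}\exp(-\xi\sum_{i<j}F_i)$. The Golden–Thompson inequality and $e^{-\xi F}\le I-\xi(1-\xi/2)F$ give
$$w_{j+1}\le w_j\exp\bigl(-\xi(1-\xi/2)\operatorname{tr}(F_j\sigma_j)\bigr).$$
Moreover, $w_1=D$ and $w_{J+1}\ge\exp(-\xi\sum_j\operatorname{tr}(F_j\rho))$. Take logarithms. □

## 3. Results

Throughout, $B(n)=\min\{q(n)(c(n)+1),\sqrt{q(n)(n+c(n))},n\}$. We first construct the separating numberings and then prove the upper bounds.

### 3.1. Where Qubits Help

**Theorem 1.** *There is a constant $\kappa>0$ with the following property. Let $c$ and $q$ be regular, let $q(n)\ge\log n$, and let $B(n)$ grow faster than every power of $\log n$. For every rational $\theta$ with $0\le\theta<1$ there is a Gödel numbering such that, with slack $c$,*

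1. *a quantum strategy learns $\mathcal C$ with probability $1-\theta^2$ and $O(q(n))$ qubits;*
2. *if a probabilistic strategy learns $\mathcal C$ with frequency $(1,b)$, probability $p'$, and nonconstructivity $d$, where $p'=1$ or $p'>1-(\kappa\theta)^b$, then $d(n)\ge B(n)/(\log n)^{b+5}$ for infinitely many $n$.*

For $\theta=0$ the quantum strategy never errs, and (2) covers all deterministic strategies of any frequency. For $0<\theta<\kappa$ and $b=1$, the lower bound holds even against strategies that may err more often than the quantum one.

**Theorem 2.** *Let $\alpha>0$ be rational and $c(n)=\lfloor n^\alpha\rfloor$. There is a Gödel numbering such that, with slack $c$,*

1. *a quantum strategy learns $\mathcal C$ with probability $1$ and $O(\log n)$ qubits;*
2. *for all $b\ge1$ and $p'>0$ there is a $\beta>0$ such that every probabilistic strategy learning $\mathcal C$ with frequency $(1,b)$, probability $p'$, and nonconstructivity $d$ has $d(n)\ge n^\beta$ for infinitely many $n$.*

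The two theorems share a proof in four parts. Part I constructs finite problems that are easy with quantum help, and Part II combines them. Part III embeds them into a Gödel numbering. Part IV chooses the parameters.

#### Part I. Tables

A *table* consists of pairwise disjoint finite sets $Z_1,\dots,Z_N$, called *rows*, a finite nonempty set $V$, and nonempty sets $A_y(v)\subseteq Z_y$ for $1\le y\le N$ and $v\in V$. A *selection* is an element $z$ of $Z_1\times\dots\times Z_N$. It *misses* row $y$ if $z_y\notin A_y(v)$.

The table is *$(\eta,\gamma)$-hard* if every selection $z$ has a set of at least $(1-\gamma)N$ *good* rows with the following property. For uniformly random $v$, the selection misses a good row with probability at least $\eta$, conditioned on any possible pattern of misses in the earlier rows.

The table is *$(k,p)$-solvable* if there are $k$-qubit states $\rho_v$ and circuits $C_y$ such that, for all $y$ and $v$, the circuit $C_y$ applied to $\rho_v$ outputs an element of $A_y(v)$ with probability at least $p$. Computing a solvable table includes computing its circuits.

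**Lemma 2.** *There is a rational $\kappa$, $0<\kappa\le1/3$, with the following property. Let $g\ge4$ and $r$ be powers of two, let $N\ge1$, and let $0<\gamma\le1$ and $0\le\theta<1$ be rational. Suppose that*
$$\bigl(r/(3gN)\bigr)^{\gamma g}\ge 2r. \tag{1}$$
*Then one can compute a table with $N$ rows of size $M=g^2r$ that is $(\log M,\,1-\theta^2)$-solvable and $(\kappa(\theta+1/g),\,\gamma)$-hard.*

*Proof.* Put $s=g^2$. A *point* is a pair $(x,t)\in\{0,1\}^{\log s}\times\{0,1\}^{\log r}$. Given shifts $d_{y,x}\in\{0,1\}^{\log r}$, each row $y$ partitions the points into the $r$ *cells*
$$D_{y,t}=\{(x,\,t\oplus d_{y,x})\mid x\in\{0,1\}^{\log s}\}.$$
For a sequence $t_1,\dots,t_N$, call $y$ *stale* if at least $g$ points of $D_{y,t_y}$ lie in the earlier cells $D_{y',t_{y'}}$, $y'<y$.

We claim that the shifts can be chosen so that every sequence has at most $\gamma N$ stale rows. Fix a sequence and choose the shifts independently and uniformly. Given the shifts of the earlier rows, the $s$ points of $D_{y,t_y}$ are independent, and each lies in an earlier cell with probability at most $N/r$. Hence $y$ is stale with conditional probability at most
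$$\binom sg(N/r)^g\le(egN/r)^g<(3gN/r)^g<1 .$$
By (1), more than $\gamma N$ rows are stale with probability less than $2^N(3gN/r)^{g\gamma N}\le r^{-N}$. There are $r^N$ sequences, so suitable shifts exist. Exhaustive search finds them.

Let $V$ consist of all assignments $v$ of signs $\pm1$ to the points. Row $y$ is a copy of the set of pairs $(u,t)\in\{0,1\}^{\log s}\times\{0,1\}^{\log r}$. Define
$$X_{y,u,t}(v)=\sum_x(-1)^{u\cdot x}\,v(x,\,t\oplus d_{y,x}),\qquad A_y(v)=\{(u,t)\mid |X_{y,u,t}(v)|>\theta g\}.$$

*Solvability.* The help state is $M^{-1/2}\sum_{x,t}v(x,t)\,|x,t\rangle$. The circuit $C_y$ applies the permutation $|x,t\rangle\mapsto|x,t\oplus d_{y,x}\rangle$, applies Hadamard gates to the first register, and measures. The outcome $(u,t)$ has probability $X_{y,u,t}(v)^2/(sM)$. Each outcome outside $A_y(v)$ thus has probability at most $\theta^2/M$, so the error is at most $\theta^2$. In particular, $A_y(v)\neq\emptyset$.

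*Hardness.* By the local de Moivre–Laplace theorem there is a $\kappa_0>0$ with the following property. A sum of $s'\ge9$ independent uniform signs takes each value of the parity of $s'$ and of modulus at most $3\sqrt{s'}$ with probability at least $\kappa_0/\sqrt{s'}$.

Fix a selection $(u_y,t_y)_{y\le N}$, and declare the rows that are not stale to be good. For a good row $y$, condition on the values of $v$ in all earlier selected cells. These values determine the earlier misses.

Now $X=X_{y,u_y,t_y}(v)$ is a fixed integer of modulus less than $g$ plus a sum of $s'$ independent uniform signs, where $s-g<s'\le s$. Also, $X$ is even, and $2g\le3\sqrt{s'}$. So $X$ takes each even value of modulus at most $g$ with probability at least $\kappa_0/g$.

The number of even integers of modulus at most $\theta g$ is at least $\max\{1,\theta g/2\}\ge(1+\theta g)/3$. The conditional probability of a miss is therefore at least $(\kappa_0/3)(\theta+1/g)$. Any positive rational $\kappa\le\min\{\kappa_0,1\}/3$ will do. □

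#### Part II. Operations on tables

**Lemma 3.** *Let $T$ be $(\eta,\gamma)$-hard and $(k,p)$-solvable.*

(a) *Stack $h$ copies of $T$ with independent parameters $v$. The result is $(\eta,\gamma)$-hard and $(hk,p)$-solvable.*

(b) *Add two new elements, called heads, to each row. Extend $v$ by one bit per row, which says which head joins $A_y(v)$. If $\eta\le1/2$, the result is $(\eta,\gamma)$-hard and $(k,p)$-solvable.*

(c) *Let the $h$th power of $T$ have the rows $Z_y^h$, the parameter set $V^h$, and the sets $\prod_iA_y(v_i)$. It is $(1-(1-\eta)^{h/2},\,2\gamma)$-hard. If $p=1$, it is $(hk,1)$-solvable.*

*Proof.* The solvability claims are immediate, and hardness in (a) follows from independence.

For (b), replace the heads in a selection $z$ by arbitrary old elements, and use the good rows of the resulting selection $z'$. For a good row $y$, condition on the earlier misses of $z'$ and on the earlier head bits. These determine the earlier misses of $z$. Row $y$ is missed with probability $1/2$ if $z_y$ is a head, and with probability at least $\eta$ otherwise.

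For (c), a selection consists of $h$ selections of $T$. All but at most $2\gamma N$ rows are good for at least $h/2$ of them. In such a row, condition on the earlier misses of all $h$ components. The components remain independent, so the probability that none of them misses is at most $(1-\eta)^{h/2}$. □

#### Part III. The Gödel numbering

A table is *placed at $n$* if its rows consist of integers greater than $n$ and, for all $y$ and $v$,
$$\min A_y(v)\le2n,\qquad \max A_y(v)-\min A_y(v)\le c(n).$$
We use tables $T_1,T_2,\dots$, where $T_j$ is placed at $n_j$ and solved with $k_j$ qubits, subject to the following growth condition.

**(G)** We have $\log\log n_j\ge2^j$ and $\log n_j\ge\sum_{i<j}(k_i+1)$. For $j>1$, the number $n_j$ exceeds $2n_{j-1}+c(2n_{j-1})$ and every entry of the earlier tables.

**Lemma 4.** *Let $c$ be a recursive slack. Suppose that from $j$ one can compute $n_j$, $k_j$, rationals $\eta_j,\gamma_j$, and a table $T_j$ with $N_j\ge1$ rows that is placed at $n_j$, $(\eta_j,\gamma_j)$-hard, and $(k_j,p)$-solvable. Suppose also that (G) holds. Then there is a Gödel numbering with the following properties.*

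(a) *A quantum strategy learns $\mathcal C$ with probability $p$. It uses at most $k_j+1+\log n$ qubits when $n_j\le n<n_{j+1}$.*

(b) *Let a probabilistic strategy learn $\mathcal C$ with frequency $(1,b)$, probability $p'$, and nonconstructivity $d$. Put $K=\lfloor N_j/b\rfloor$ and $\mu=\eta_j^{\,b}(K-\gamma_jN_j)$. For all large $j$, at least one of the following holds:*
$$(1-p')K+j\ge(1-2^{-j})^2\mu, \tag{2}$$
$$d(2n_j)>2^{-2j-1}\mu-3j. \tag{3}$$

*Proof.* Number the rows of all the tables consecutively $0,1,2,\dots$, and associate the constant function $a$ with the row numbered $a$. Let $S_1,S_2,\dots$ be an effective list of all probabilistic strategies, each given with its arity.

*Choice of a parameter $v_j$ for $T_j$.* Put $\delta=2^{-j}$. Consider $e\le j$, let $b$ be the arity of $S_e$, and define $K$ and $\mu$ as in (b). Split the first $bK$ rows of $T_j$ into $K$ *groups* of $b$ consecutive rows.

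Run $S_e$ with a word $w$ on the constants of a group. Say that it *hits* the group if at least one of its outputs lies in the set $A_y(v)$ of the corresponding row. Let $H(e,w,v)$ be the sum of the $K$ probabilities of a hit. Call $v$ *exposed* if, for some $e\le j$ and some $w$,
$$|w|\le\delta^2\mu/2-3j\quad\text{and}\quad H(e,w,v)>K-(1-\delta)^2\mu .$$
The exposed parameters are recursively enumerable, uniformly in $j$.

We show that some parameter is not exposed. We may assume $\mu>0$ for the index $e$ under consideration, since otherwise no word qualifies. Fix a selection. At least $K-\gamma_jN_j$ groups consist of good rows. Given the misses in all earlier rows, such a group is missed in all its rows with probability at least $\eta_j^{\,b}$. So the number of completely missed groups stochastically dominates a binomial variable of mean at least $\mu$. By Chernoff's bound, it is at most $(1-\delta)\mu$ for a fraction at most $e^{-\delta^2\mu/2}$ of the parameters.

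Now fix $e$ and $w$. The runs of $S_e$ on the $K$ groups define a random selection if we fill in arbitrary entries wherever an output is absent or lies outside its row. Doing so destroys no hit.

By Markov's inequality, for all but a fraction $e^{-\delta^2\mu/2}/\delta$ of the parameters, this selection completely misses more than $(1-\delta)\mu$ groups with probability at least $1-\delta$. For these parameters, $H(e,w,v)\le K-(1-\delta)^2\mu$.

For each $e$, fewer than $2^{\delta^2\mu/2-3j+1}$ words qualify. The fraction of exposed parameters is therefore at most $j\,2^{1-2j}\le1/2$.

Let $v_j$ be the first parameter that is not exposed. Let $v_{j,t}$ be the first one not found to be exposed within $t$ steps. Then $v_{j,t}$ is computable and equals $v_j$ for all large $t$.

*Definition of $\varphi$.* Fix a Gödel numbering $\psi$ and set $\varphi_{n_j}=\psi_{j-1}$. This makes $\varphi$ a Gödel numbering. If $i$ lies in row $y$ of $T_j$, whose constant is $a$, set
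$$\varphi_i(x)=\begin{cases}a,&\text{if } i\in A_y(v_{j,t})\text{ for some }t\ge x;\\ \text{undefined},&\text{otherwise.}\end{cases}$$
All remaining $\varphi_i$ are nowhere defined. An entry $i$ of that row computes the constant $a$ if $i\in A_y(v_j)$, and has finite domain otherwise.

Call a constant of $T_j$ *special* if it is computed by one of $n_1,\dots,n_j$. At most $j$ constants of $T_j$ are special, and every constant of $T_j$ has a program at most $2n_j$.

If the constant $f$ of row $y$ is not special, then $\min_\varphi f=\min A_y(v_j)>n_j$. Since $T_j$ is placed at $n_j$, all of $A_y(v_j)$ is acceptable. By (G), the programs $n_{j+1},n_{j+2},\dots$ are too large to be acceptable. Hence $A_f=A_y(v_j)$.

*Proof of (a).* For $n<n_1$ there is nothing to learn. For $n_j\le n<n_{j+1}$, the help consists of the states for $v_1,\dots,v_j$ and $j$ bits. The bits mark those of $n_1,\dots,n_j$ that are minimal programs of constant functions. The size of the help determines $j$ and, by (G), is within the stated bound.

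The strategy reads $f(0)$. If a marked program has this value at $0$, the strategy outputs it. Otherwise $f\in\mathcal C_n$ is not special and belongs to one of $T_1,\dots,T_j$. The strategy then applies the circuit of its row to the state of that table.

*Proof of (b).* Let the strategy be $S_e$, let $j\ge e$, and let $w$ be its help-word for $2n_j$. At least $K-j$ groups contain no special constant, so $H(e,w,v_j)\ge p'K-j$. If (3) fails, then $H(e,w,v_j)\le K-(1-\delta)^2\mu$, because $v_j$ is not exposed. This gives (2). □

#### Part IV. Choice of parameters

*Proof of Theorem 1.* At stage $j$, choose $n=n_j$ large enough for (G). Write $q,c,B$ for the values at $n$. Let $\ell$ be the least power of two with $\ell\ge\log n$, and put
$$g=2^j\ell,\qquad\gamma_j=2^{-j},\qquad\eta_j=\kappa(\theta+1/g)\le1/2,\qquad R=B/q .$$
The definition of $B$ gives
$$R\le c+1,\qquad qR\le n,\qquad qR^2\le n+c. \tag{4}$$
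We construct a table placed at $n$ that is $(\eta_j,\gamma_j)$-hard, is $(k_j,1-\theta^2)$-solvable with $k_j\le3q$, and has
$$N_j\ge B/(64\,\ell g^3) \tag{5}$$
rows.

*Case 1: $R<64g^3$.* Take $N_j=\min\{q,\lfloor n/2\rfloor\}$ rows of two elements each inside $[n+1,2n]$. Let $v\in\{0,1\}^{N_j}$, and let the bit $v_y$ choose the single element of $A_y(v)$. This table is $(1/2,0)$-hard and $(N_j,1)$-solvable, and (5) holds.

*Case 2: $R\ge64g^3$.* Let $M$ be the power of two with $R/8<M\le R/4$. Put $N=M/(8g^3)$ and $r=M/g^2=8gN$. Condition (1) holds with $\gamma=\gamma_j$, because $(8/3)^\ell\ge n\ge2r$.

Stack $\lceil q/\ell\rceil$ copies of the table of Lemma 2. This uses at most $q+\ell\le3q$ qubits, and the number $N_j=\lceil q/\ell\rceil N$ of rows satisfies (5). By (4),
$$M\le c+1,\qquad N_j\le n/32,\qquad N_j(M+2)\le qM^2/4\le(n+c)/64 .$$

If $c\le n$, let the rows be consecutive intervals in $[n+1,2n]$. If $c>n$, add heads by Lemma 3(b). Use the first $2N_j$ integers after $n$ for the heads, and the following $N_jM$ integers for the other entries. In both situations the table is placed at $n$.

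Now apply Lemma 4. Assertion (1) follows from Lemma 4(a), since $q$ is nondecreasing and $q(n)\ge\log n$.

For Assertion (2), fix $b$ and let $j\to\infty$. By (G), we have $g=(\log n_j)^{1+o(1)}$. Hence (5) gives
$$\mu=(1-o(1))\,\eta_j^{\,b}K\ge B(n_j)/(\log n_j)^{b+4+o(1)} ,$$
and in particular $j=o(\mu)$.

Inequality (2) would imply $1-p'\ge(1-o(1))\eta_j^{\,b}$. For large $j$ this is false if $p'=1$ or $1-p'<(\kappa\theta)^b$. So (3) holds for all large $j$. Regularity gives $B(2n)=O(B(n))$, and therefore $d(2n_j)\ge B(2n_j)/(\log 2n_j)^{b+5}$ for all large $j$. □

*Proof of Theorem 2.* Let $t_1,t_2,\dots$ be a computable sequence in which every positive integer occurs infinitely often. At stage $j$, put $t=t_j$, $g=2^{t+1}$, and $\gamma=2^{-t}$. Let $h$ be least with $(1-\kappa/g)^{h/2}\le2^{-t}$.

For a power of two $N\ge g$, put $r=(8gN)^2$. Since $\gamma g=2$, condition (1) holds. Lemma 2 with $\theta=0$ yields a table with rows of size $M=g^2r\le N^9$.

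Let $T_j$ be its $h$th power. By Lemma 3(c), it is $(1-2^{-t},2^{1-t})$-hard and $(h\log M,1)$-solvable. Put $n_j=(NM^h)^{\lceil1/\alpha\rceil}$, where $N$ is taken large enough for (G), and let the rows be consecutive intervals in $[n_j+1,2n_j]$.

Then $T_j$ is placed at $n_j$ and uses at most $\log n_j$ qubits. Moreover, $N_j=N\ge n_j^{\beta_t}$, where $\beta_t>0$ depends only on $t$ and $\alpha$. Lemma 4(a) gives Assertion (1).

Given $b$ and $p'>0$, choose $t$ with
$$(1-2^{-t})^b(1-b\,2^{1-t})>1-p' .$$
Along the stages with $t_j=t$, the ratio $\mu/K$ tends to the left-hand side, and $j/K$ tends to $0$. So (2) eventually fails along these stages. Then (3) and (G) give $d(2n_j)\ge(2n_j)^{\beta_t/2}$ for all large such $j$. □

### 3.2. Replacing Qubits by Bits

The next theorem shows that Theorem 1 is optimal up to the polylogarithmic factor.

**Theorem 3.** *Let $\varphi$ be any numbering and $c$ any slack. Suppose that a quantum strategy learns $\mathcal U$ with probability $p$ and $q(n)\ge1$ qubits. Then*

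1. *for every $\varepsilon>0$, a probabilistic strategy learns $\mathcal U$ with probability $p-\varepsilon$ and nonconstructivity $O(B(n)\log n)$;*
2. *if $p=1$, a deterministic strategy learns $\mathcal U$ with nonconstructivity $O(B(n)\log n)$.*

Fix $n$, and put $q=q(n)$ and $m=n+c(n)$. Then $\log m=O(\log n)$, and $A_f\subseteq[0,m]$ for all $f\in\mathcal U_n$.

A *test* for $f$ is a set $T$ with $A_f\subseteq T\subseteq[0,m]$. A *weighting* is a nonnegative rational vector on $[0,m]$ with sum at most $1$. The following lemma will also be used for Theorem 4.

**Lemma 5.** *Let $1/\varepsilon$ be a positive integer. For each $f\in\mathcal U_n$ choose a family of tests, each computable by a fixed algorithm from a description of at most $L$ bits. Then there is a word from which, together with an initial segment of $f$, a fixed algorithm computes a weighting $P_f$ such that*
$$P_f(T)\ge p-\varepsilon\quad\text{for all }f\in\mathcal U_n\text{ and all chosen tests }T\text{ for }f.$$
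*The word has length $O(q(L+\log n)/\varepsilon^2)$. If $p=1$, it has length $O(q(L+\log n)/\varepsilon)$.*

*Proof.* Let $\rho$ be the help state for $n$, let $D\le2^q$ be its dimension, and put $\delta=\varepsilon/8$. Let $\xi=1$ if $p=1$, and $\xi=\varepsilon$ otherwise. The word begins with $n$, $m$, $D$, $\varepsilon$, and $\xi$.

We first obtain a time bound. For $j\le n$, let $\lambda_j(t)\le t$ be the length of the initial segment of $\varphi_j$ that is computed within $t$ steps. Put
$$\tau(t)=\sum_{j\le n}\sum_i\operatorname{tr}E^{\lambda_j(t)}_{\varphi_j,i}.$$
These reals are uniformly computable, and each summand is nondecreasing in $t$. Their limit $\tau$ is at most $(n+1)D$.

The word contains a multiple of $\delta/2$ lying strictly between $\tau-\delta$ and $\tau$. This takes $O(q+\log(n/\varepsilon))$ bits. The algorithm searches for a $t$ at which $\tau(t)$ exceeds this number. For this $t$ and every $f\in\mathcal U_n$,
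$$\sum_i\operatorname{tr}(E_{f,i}-E^t_{f,i})\le\delta .$$
For a test $T$ for $f$, define $F_{f,T}=I-\sum_{i\in T}E^t_{f,i}$. It follows that $0\le F_{f,T}\le I$ and
$$\operatorname{tr}(F_{f,T}\,\rho)\le1-p+\delta. \tag{6}$$

The rest of the word is a list of pairs $(f,T)$. Each pair is given by a program at most $n$ for $f$ and a description of $T$. From a list, the algorithm computes the state $\sigma$ proportional to $\exp(-\xi\sum F_{f,T})$, the sum being taken over the list. For its target $f$, it then computes a weighting $P_f$ that approximates $(\operatorname{tr}(E^t_{f,i}\sigma))_{i\le m}$ from below with total error at most $\delta$.

We build the list, starting from the empty one. While some $f\in\mathcal U_n$ and some chosen test $T$ for $f$ have $P_f(T)<p-\varepsilon$, append $(f,T)$. At that moment,
$$\operatorname{tr}(F_{f,T}\,\sigma)\ge1-p+\varepsilon-\delta. \tag{7}$$

If $p=1$, then (6) and (7) give
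$$\tfrac12\operatorname{tr}(F_{f,T}\sigma)-\operatorname{tr}(F_{f,T}\rho)\ge(\varepsilon-\delta)/2-\delta\ge\varepsilon/4 .$$
If $p<1$, then $\operatorname{tr}(F_{f,T}\sigma)\le1$ together with (6) and (7) gives
$$(1-\xi/2)\operatorname{tr}(F_{f,T}\sigma)-\operatorname{tr}(F_{f,T}\rho)\ge\varepsilon-2\delta-\varepsilon/2=\varepsilon/4 .$$
By Lemma 1, at most $4q/(\varepsilon\xi)$ pairs are appended. The final list has the required property. □

*Proof of Theorem 3.* We first partition the programs. The help-word states how many pairs $i,j\le m$ satisfy $\varphi_i(x)\ne\varphi_j(x)$ for some $x$ at which both are defined. By enumerating these pairs, the strategy finds a $\lambda$ such that different total functions among $\varphi_0,\dots,\varphi_m$ differ below $\lambda$.

The help-word also states how many of $\varphi_0,\dots,\varphi_m$ are defined at all arguments below $\lambda$. With these $O(\log n)$ bits the strategy can compute
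$$Z_f=\{\,i\le m\mid\varphi_i(x)=f(x)\text{ for all }x<\lambda\,\}.$$
For $f\in\mathcal U_n$, these sets are pairwise disjoint and contain $A_f$.

The help-word lists the minimal programs of some functions of $\mathcal U_n$. If a listed program lies in $Z_f$, it is the minimal program of $f$, and the strategy outputs it. Every unlisted $f$ receives a *window* $W_f$, which is a test for $f$ of size at most $K$ with a description of $O(\log n)$ bits. There are three cases.

- If $B(n)=n$, list all functions of $\mathcal U_n$. Nothing else is needed.
- Otherwise $q<n$. If $B(n)=q(c(n)+1)$, list none. Put $K=c(n)+1$ and $W_f=[\min_\varphi f,\ \min_\varphi f+c(n)]$.
- In the remaining case $B(n)=\sqrt{qm}$. Put $K=\lceil\sqrt{m/q}\,\rceil$. List the functions with $|Z_f|>K$, of which there are at most $(m+1)/K$. For the others put $W_f=Z_f$.

The list always takes $O(B(n)\log n)$ bits. In the last two cases, $qK=O(B(n))$.

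For Assertion (1), we may assume that $1/\varepsilon$ is an integer. Apply Lemma 5 with the single test $A_f$ for each unlisted $f$. As a subset of $W_f$, it has a description of $K+O(\log n)$ bits. The strategy samples its output from $P_f$. The word from Lemma 5 has length $O(q(K+\log n))=O(B(n)\log n)$.

For Assertion (2), apply Lemma 5 with $\varepsilon=1/(3K)$. The tests for an unlisted $f$ are $W_f$ and the sets $[0,m]\setminus\{i\}$ with $i\notin A_f$. Here $L=O(\log n)$, so the word has length $O(qK\log n)$.

Since $P_f(W_f)\ge2/3$, some number has weight at least $2/(3K)$. Every unacceptable number has weight at most $1/(3K)$. The strategy outputs a number of greatest weight, which is therefore acceptable. □

### 3.3. Kolmogorov Numberings

The numberings of Theorems 1 and 2 contain a standard numbering only very sparsely. We now show that they cannot be replaced by Kolmogorov numberings when the gain per qubit is more than logarithmic.

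**Theorem 4.** *Let $\varphi$ be a Kolmogorov numbering and $c$ any slack. Suppose that a quantum strategy learns $\mathcal U$ with probability $p$ and $q(n)\ge1$ qubits. Then*

1. *for every $\varepsilon>0$, a probabilistic strategy learns $\mathcal U$ with probability $p-\varepsilon$ and nonconstructivity $O(q(n)\log n)$;*
2. *if $p=1$, a deterministic strategy learns $\mathcal U$ with nonconstructivity $O(q(n)\log n)$.*

*Proof.* The proof has two parts. First we show that, once $f$ has many programs below a bound, we can find one of them without knowing which they are. Then we use this to make all tests short.

**Part I.** For $h\ge1$ and $k\ge2h$, call a finite sequence *heavy* if at least $4^h$ of the functions $\varphi_i$, $i<2^k$, begin with it. The heavy sequences form a recursively enumerable tree. It contains at most $2^{k-2h}$ pairwise incomparable nodes, since incomparable nodes use disjoint sets of programs.

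Enumerate this tree with parents before children, and assign *tokens* $0,1,2,\dots$ to its nodes. The root gets token $0$. The first enumerated child of a node inherits its parent's token, and every other child gets a new token. At any moment the number of tokens equals the number of leaves. So at most $2^{k-2h}$ tokens are ever created.

The nodes carrying a given token $u$ form a chain. Their union is a partial recursive function, uniformly in $h,k,u$. Give this function the index
$$e=2^h\bigl(2(2^{k-2h}+u)+1\bigr)$$
in an auxiliary numbering, whose other functions are nowhere defined. The index determines $h$, $k$, and $u$, and it satisfies $e+1\le2^{k-h+2}$.

Since $\varphi$ is a Kolmogorov numbering, a compiler maps $e$ to a $\varphi$-program at most $C2^{k-h+2}$, where $C$ does not depend on $h$, $k$, or $u$. Fix $h$ with $2^h\ge8C$, and put $H=4^h$. Every token of level $k$ then has a computable $\varphi$-program at most $2^{k-1}$.

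Let $m=n+c(n)$. The help-word contains $m$ and the total number of tokens on the levels $2h\le k\le\lfloor\log m\rfloor+1$. This takes $O(\log n)$ bits. The strategy enumerates the trees of these levels until all their tokens have been created.

For $H-1\le i\le m$, choose $k$ with $2^{k-1}\le i<2^k$. Take the longest initial segment of $f$ in the finite tree of level $k$ just obtained, and let $\pi_f(i)$ be the $\varphi$-program of its token. Then $\pi_f(i)\le i$. For $i<H-1$, put $\pi_f(i)=i$.

Let $l_f$ be the $H$th smallest program for $f$. If $l_f\le i\le m$, then all initial segments of $f$ are heavy on level $k$. Those not yet enumerated can create no new token, so each of them inherits the token of its parent. Hence $\pi_f(i)$ is a program for $f$. Putting
$$I_f=[\,l_f,\ \min\nolimits_\varphi f+c(\min\nolimits_\varphi f)\,],$$
which may be empty, we obtain for every $f\in\mathcal U_n$
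$$\pi_f(i)\in A_f\quad\text{for all }i\in I_f. \tag{8}$$

**Part II.** Let $X_f$ be the set of acceptable programs less than $l_f$. Then $|X_f|<H$ and $A_f\subseteq I_f\cup X_f$.

Apply Lemma 5 with a constant accuracy $\varepsilon'$, to be chosen below. The tests for $f$ are the sets
$$(I_f\cup X_f)\setminus Y,$$
where $Y$ ranges over all sets of at most $H/\varepsilon'$ unacceptable numbers in $[0,m]$. Each test has a description of $O(\log n)$ bits. Thus $O(q(n)\log n)$ bits provide the weightings $P_f$.

For Assertion (1), take $\varepsilon'\le\varepsilon/2$. Call $i$ an *atom* if $P_f(i)\ge\varepsilon'/H$. There are at most $H/\varepsilon'$ atoms. The strategy samples $i$ from $P_f$. It outputs $i$ if $i$ is an atom, and $\pi_f(i)$ otherwise.

Let $Y$ be the set of unacceptable atoms, and let $T$ be the corresponding test. Then $P_f(T)\ge p-\varepsilon'$. The atoms in $T$ are acceptable, and by (8) the other elements of $T\cap I_f$ lead to acceptable outputs. The remaining elements of $T$ are non-atoms in $X_f$, whose total weight is less than $\varepsilon'$. So the strategy succeeds with probability at least $p-2\varepsilon'$.

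For Assertion (2), take $\varepsilon'=1/(3H)$. If some $i$ has $P_f(i)>\varepsilon'$, the strategy outputs it. This $i$ is acceptable, since otherwise the test with $Y=\{i\}$ would have weight less than $1-\varepsilon'$.

If there is no such $i$, the test with $Y=\emptyset$ gives
$$P_f(I_f)\ge1-\varepsilon'-(H-1)\varepsilon'=2/3 .$$
Since $I_f$ is an interval, it contains the least $i$ with $P_f([0,i])\ge1/2$. The strategy outputs $\pi_f(i)$, which is acceptable by (8). □

## 4. Conclusions and Open Problems

The question of [1] about quantum strategies has an answer in three parts. With classical help they coincide with probabilistic strategies. With quantum help and polynomially growing slack they can go beyond all three technologies of [1], and the worst-case cost of replacing the qubits by bits is $B(n)$, up to polylogarithmic factors. With constant slack, or in a Kolmogorov numbering, each qubit is worth at most $O(\log n)$ bits.

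Several problems remain. We have not optimized the powers of $\log n$, and our lower bounds are proved only for infinitely many $n$.

The exponent $\beta$ obtained in Theorem 2 tends to $0$ with the success probability. We do not know whether this is necessary. In particular, can an error-free quantum strategy with slack $n$ and $O(\log n)$ qubits force $n^{1/2-o(1)}$ bits on every classical strategy that succeeds with probability $1/2$?

Finally, Theorems 1 and 4 treat the extreme cases of unrestricted and of linearly bounded compilers. It would be interesting to determine the value of a qubit in numberings whose compilers have an intermediate rate of growth.
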